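# Guillotine Cuts Beat the Harmonic Bound in High Dimensional Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In $d$-dimensional bin packing, boxes must be placed axis-parallel into as few unit cubes as possible. A packing is guillotine if its boxes can be separated by recursive side-to-side cuts. Bansal, Lodi and Sviridenko proposed to improve on harmonic algorithms by showing that guillotine packings are closer to the unrestricted optimum than the harmonic analysis indicates. In dimension $d$ that analysis gives the factor $T_\infty^{d-1}$, where $T_\infty=1.691\ldots$. For $d\ge4$, this is also the best published asymptotic approximation ratio, with or without rotations.

We carry out their proposal in high dimension. For every fixed $d$ we compute, in polynomial time, a guillotine packing that uses $O(1.6^d)\cdot OPT+O_d(1)$ bins, where $OPT$ is the unrestricted optimum. If the sides of each box may be permuted arbitrarily, the factor becomes $O(1.39^d)$. Both bounds are exponentially smaller than the harmonic bound as $d$ grows. We also prove that guillotine cuts can cost an exponential factor even when such rotations are allowed.

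## 1. Introduction

An instance of *$d$-dimensional bin packing* is a list of boxes, called *items*, with sides in $(0,1]$. They must be placed into unit cubes, called *bins*, parallel to the axes and without overlap. We consider two versions. *Without rotations*, items may only be translated. *With rotations*, the sides of each item may first be permuted in any way. In either version, $OPT$ denotes the minimum number of bins.

A packing of a bin is *guillotine* if it has at most one item, or if some axis-parallel hyperplane that avoids the interiors of the items splits it into two nonempty guillotine packings. Such packings are the ones that a saw can produce. Their tree structure also makes them easier to optimize. In the plane, the guillotine problem has an asymptotic approximation scheme [3], whereas the general problem has none unless P = NP [1].

This makes it important to know how much the restriction costs. The *asymptotic price of guillotine cuts* is the infimum of all $\rho$ such that every instance has a guillotine packing in $\rho\cdot OPT+O_d(1)$ bins. An algorithm has *asymptotic ratio* $\rho$ if it always uses at most that many bins. Throughout, $O_d(\cdot)$ hides constants that depend on $d$, and $O(\cdot)$ hides absolute constants.

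### 1.1. Previous Work

Csirik and van Vliet [8] obtained the asymptotic ratio $T_\infty^d+\varepsilon$ by harmonic rounding. Caprara [5] improved it to $T_\infty^{d-1}+\varepsilon$, and Sharma [16] extended that bound to rotations. These algorithms produce guillotine packings, so the price is at most $T_\infty^{d-1}$ in both versions.

Better ratios are known for unrestricted packings in low dimension: $1.406$ for $d=2$ [2] and $2.54$ for $d=3$ [13]. We know of no published algorithm, guillotine or not, whose ratio grows with a base smaller than $T_\infty$; see [6, 13, 15].

Our starting point is the paper of Bansal, Lodi and Sviridenko [3]. It introduced a rounding that acts on the regions of a guillotine solution instead of on the items. It closed by asking whether the planar price is below $T_\infty$, and noted the lower bound $4/3$. Khan and Sharma [14] showed that $4/3$ is the right value for skewed rectangles. Guillotine separation of rectangles that may not be moved is a different question, for which see [11].

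### 1.2. Our Results

We prove the following bounds on the asymptotic price of guillotine cuts.

| | Lower bound | Upper bound | Harmonic bound |
|---|---|---|---|
| Without rotations | $(4/3)^{\lfloor d/2\rfloor}$ | $O(1.6^d)$ | $T_\infty^{d-1}$ |
| With rotations | $1.005^d$ for large $d$ | $O(1.39^d)$ | $T_\infty^{d-1}$ |

The upper bounds are the main result. They follow from a structural theorem (Theorem 1), and for fixed $d$ they are attained in polynomial time (Theorem 2). They therefore improve the published approximation ratios for unrestricted bin packing in all sufficiently large dimensions. The hidden constants are large, and we claim no improvement for small $d$.

The first lower bound is a product of planar examples. The second needs a new construction, because rotations let a packer regroup the sides of such a product (Theorem 3).

### 1.3. Overview of Techniques

By linear programming duality, the upper bounds reduce to the following task. We are given items with values that fit together in one bin, and we must find one valuable guillotine pattern. The pattern may repeat items.

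Let $g(t)$ be the best value of a pattern in a slab of thickness $t$, divided by the best value in the whole bin. Slabs can be stacked, so $g$ is a dual feasible function. The inequality of Fekete and Schepers [9] then shows that $g$ is small on a typical side of a typical item. In other words, the bin is worth much more than a slab of that thickness.

We recurse into such a slab, keeping only items that fit in it. The thickness is a random quantile of the current family of items, so the logarithm of the family's weight falls by only a constant on average. A family that is hard to pack has exponentially large weight. We can therefore repeat the step in a constant fraction of the coordinates and gain a constant factor each time. This use of conditioning is in the spirit of correlation rounding [4].

To turn fractional solutions into packings, we use the rounding of regions from [3], which builds on linear grouping [10].

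## 2. Preliminaries

### 2.1. Definitions

We identify a box with its vector of sides. For boxes $x$ and $s$, let
$$c(x,s)=\prod_j\lfloor s_j/x_j\rfloor$$
be the number of copies of $x$ in a grid inside $s$. With rotations, we take the maximum over all permutations of $x$.

Fix $\eta=10^{-3}$ and $\delta=10^{-6}$. A side is *tiny* if it is at most $\delta$. Let $S$ consist of $\eta$ and all side lengths in the instance that are not tiny.

**Definition 1.** *A pattern is a rooted tree of boxes whose root is the unit cube. Each internal node selects a coordinate that none of its ancestors selected. Its children are slabs cut from it in that coordinate, with thicknesses in $S$ of sum at most $1$. A leaf $s$ is either empty or labelled with an item $x$, in which case it holds $c(x,s)$ copies of $x$.*

If items have values, the *value* of a pattern is the total value of the copies it holds. We also speak of patterns inside a node. These may select only the coordinates that are still uncut.

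**Definition 2.** *A nonnegative function $g$ on a set of lengths is dual feasible if $\sum_i t_i\le1$ implies $\sum_i g(t_i)\le1$, where the $t_i$ need not be distinct. The domain is $S$ unless stated otherwise.*

The identity is dual feasible, and so is any convex combination of dual feasible functions.

**Definition 3.** *A finite family $X$ of boxes in $S^n$, with weights $\mu(x)>0$, is admissible if*
$$\sum_{x\in X}\mu(x)\prod_{j=1}^n g_j(x_j)\le1$$
*for all dual feasible $g_1,\dots,g_n$.*

Every subfamily of an admissible family is admissible.

### 2.2. Three Tools

**Lemma 1** [9]. *If the boxes of $J$ fit in one bin in their given orientations, and $g_1,\dots,g_d$ are dual feasible on their side lengths, then $\sum_{x\in J}\prod_j g_j(x_j)\le1$.*

**Lemma 2.** *Let $Z$ be a real random variable with finitely many values, and partition these values into classes. For $z$ in class $k$, let $p(z)=\Pr[Z\le z\text{ and }Z\text{ is in class }k]$. If the numbers $q_k>0$ have sum at most $1$, then*
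$$\mathbb E\ln\frac1{p(Z)}\le 1+\mathbb E\ln\frac1{q_{\mathrm{class}(Z)}}.$$
*With a single class, the left side is at most $1$.*

**Proof:** Let class $k$ have probability $P_k$. Since $\ln(1/u)$ is decreasing, this class contributes at most
$$\int_0^{P_k}\ln(1/u)\,du=P_k+P_k\ln(1/P_k).$$
Now use $\sum_k P_k\ln(1/P_k)\le\sum_k P_k\ln(1/q_k)$. ∎

The third tool is a standard layering argument in the style of [7, 8].

**Lemma 3.** *A list $J$ of items, each of which fits in the box $s$, can be guillotine packed in polynomial time into $3\sum_{x\in J}1/c(x,s)+O_d(1)$ copies of $s$.*

**Proof:** Orient each item so that it attains $c(x,s)$, and scale $s$ to the unit cube. Round each integer $\lfloor1/x_j\rfloor$ down to the form $m_j2^{e_j}$, with integers $1\le m_j<2d$ and $e_j\ge 0$. This loses a factor of at most $1+1/d$. Enlarge $x_j$ to $1/(m_j2^{e_j})$. The enlarged item has volume at most $3/c(x,s)$.

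Treat each of the $O_d(1)$ vectors $(m_1,\dots,m_d)$ separately, cutting its bins into grids of $\prod_j m_j$ cells. Relative to a cell, all sides are powers of $1/2$.

It remains to show that such boxes in dimension $n$, of total volume $V$, have a guillotine packing in at most $V+2^n-1$ cells. This is trivial for $n=0$. For $n>0$, group the boxes by their last side $2^{-e}$, and pack the cross-sections of each group by induction into layers of thickness $2^{-e}$. The layers have total thickness at most $V+2(2^{n-1}-1)$. Stacked in decreasing order of thickness, they fill every cell except possibly the last. ∎

## 3. Structural Theorem

**Theorem 1.** *Let $J$ be a set of items of the instance that fit together in one bin, with values $y(x)\ge0$. Some pattern has value at least $\frac1\Gamma\sum_{x\in J}y(x)$, where $\Gamma=O(1.6^d)$ without rotations and $\Gamma=O(1.39^d)$ with rotations.*

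The proof occupies this section.

### 3.1. Removing Tiny Sides

Orient the items as they lie in the bin. Obtain $\hat x$ from $x$ by raising each tiny side to $\eta$. Give $\hat x$ the weight and value
$$\mu(\hat x)=\prod_{j:\,x_j\le\delta}\frac1{\lfloor\eta/x_j\rfloor},\qquad f(\hat x)=\frac{y(x)}{\mu(\hat x)}.$$
Then $\sum\mu f=\sum y$. Also $c(x,s)\ge c(\hat x,s)/\mu(\hat x)$, so replacing each label $\hat x$ by $x$ does not lower the value of a pattern.

We claim that the weights $(1+\eta)^{-2d}\mu$ are admissible. Given a dual feasible $g$, extend it to tiny lengths by $g(t)=g(\eta)/\lfloor\eta/t\rfloor$. This is at most $(1+\eta)g(\eta)t/\eta$.

Consider lengths of sum at most $1$, whose tiny members have sum $a$. The other members fit together with $\lfloor a/\eta\rfloor$ copies of $\eta$. The sum of the $g$-values is therefore at most $(1+\eta)(1+g(\eta))$, which is at most $(1+\eta)^2$ because $g(\eta)\le\eta$. So $g/(1+\eta)^2$ is dual feasible on the original lengths, and Lemma 1 gives the claim.

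We have $1.595(1+\eta)^2<1.6$ and $1.385(1+\eta)^2<1.39$. Theorem 1 thus follows from the next statement.

**Proposition 1.** *Let $X\subseteq S^d$ be an admissible family with weights $\mu$ and values $f\ge0$. Let $F$ be the largest value of a pattern. Then $\sum_{x\in X}\mu(x)f(x)$ is at most $O(1.595^d)F$ without rotations and at most $O(1.385^d)F$ with rotations.*

### 3.2. Classification of Sides

Sections 3.2 to 3.4 deal with the version without rotations.

For $k=1,\dots,11$, a length is in *class $k$* if it lies in $(\frac1{k+1},\frac1k]$, and we put $h(t)=1/k$. Lengths at most $1/12$ form *class 12*, and there we put $h(t)=13t/12$. In every class $h(t)\lfloor1/t\rfloor\ge1$. For a box $x$, write $h(x)=\prod_jh(x_j)$.

Each class has three constants:

| Class $k$ | 1 | 2 | 3 | 4 to 11 | 12 |
|---|---|---|---|---|---|
| $q_k$ | $0.55$ | $0.28$ | $0.02$ | $0.003$ | $0.126$ |
| $\kappa_k$ | $0$ | $0$ | $0$ | $0$ | $\ln(13/12)$ |
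| $\ell_k$ | $0$ | $0$ | $0$ | $0$ | $\ln2$ |

The $q_k$ have sum $1$. Put $\pi_k=1+\ln(1/q_k)+\kappa_k$. We use two facts.

**(a)** The function equal to $e^{-\kappa_k}h$ on class $k$ and to zero elsewhere is dual feasible. For $k\le11$, at most $k$ lengths of class $k$ fit in a unit interval. For $k=12$, the function is bounded by the identity.

**(b)** If $t'\le t$ are both in class $k$, then $h(t')\lfloor t/t'\rfloor\ge e^{-\ell_k}h(t)$. For $k\le11$ this is immediate. For $k=12$ it follows from $t'\lfloor t/t'\rfloor\ge t/2$.

The *profile* of a box records how many of its sides lie in each class.

### 3.3. A Heavy Family Has a Valuable Pattern

For a family $X$ of $n$-dimensional boxes, let $H(X)=\sum_x\mu(x)h(x)$. Let $V(X)$ be the largest value of an $n$-dimensional pattern when each $x\in X$ has value $h(x)$. If $X$ is nonempty, a pattern with a single leaf gives $V(X)\ge1$. The next lemma improves on this when $H(X)$ is large.

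Put $n_0=\lceil4d/5\rceil$. For $n\ge n_0$ define
$$\lambda_n=\sum_{i=n_0+1}^n\frac1i,\qquad \sigma_n=1-\frac{n_0}n,\qquad\theta_n=\lambda_n-\sigma_n.$$
These vanish at $n_0$, and for $n>n_0$ they satisfy
$$\lambda_n=\lambda_{n-1}+\tfrac1n,\qquad n\theta_n=(n-1)\theta_{n-1}+\lambda_{n-1},\qquad n\sigma_n=(n-1)\sigma_{n-1}+1.\tag{1}$$

**Lemma 4.** *Let $n\ge n_0$, and let $X\subseteq S^n$ be a nonempty admissible family whose boxes all have the same profile. Let $A$ and $B$ be the sums of $\pi_k$ and of $\ell_k$ over the $n$ sides of any one box. Then*
$$\ln V(X)\ge\lambda_n\ln H(X)-\theta_nA-\sigma_nB.$$

**Proof:** We use induction on $n$. For $n=n_0$ the statement is $V(X)\ge1$, so let $n>n_0$.

For $t\in S$, let $v_j(t)$ be the largest value of a pattern inside the slab of thickness $t$ in coordinate $j$. Slabs of total thickness at most $1$ can be the children of one root. Hence
$$g_j(t)=v_j(t)/V(X)$$
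is dual feasible.

Draw $x\in X$ with probability $\mu(x)h(x)/H(X)$. Admissibility says that $H(X)\,\mathbb E\prod_j\frac{g_j(x_j)}{h(x_j)}\le1$. Each $g_j(x_j)$ is positive, so Jensen's inequality gives
$$\sum_{j=1}^n\mathbb E\ln\frac{h(x_j)}{g_j(x_j)}\ge\ln H(X).\tag{2}$$

Fix a coordinate $j$ and a length $t$ that occurs in it, and let $k$ be the class of $t$. Consider the boxes whose $j$-th side is in class $k$ and is at most $t$. Let $p_j(t)$ be their total probability. Delete coordinate $j$ from each of them, and multiply its weight by $e^{-\kappa_k}h(x_j)$. Call the resulting family $X_{j,t}$.

By fact (a), $X_{j,t}$ is admissible in dimension $n-1$. Its boxes have a common profile, with sums $A-\pi_k$ and $B-\ell_k$. Moreover,
$$H(X_{j,t})=e^{-\kappa_k}p_j(t)H(X).$$

Any pattern for $X_{j,t}$ can be extended to thickness $t$ in coordinate $j$. Each copy of a projected box then becomes $\lfloor t/x_j\rfloor$ copies of the original box $x$. By fact (b),
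$$v_j(t)\ge e^{-\ell_k}h(t)V(X_{j,t}).$$
Combining this with $V(X)=v_j(t)/g_j(t)$ and the induction hypothesis, we get
$$\begin{aligned}\ln V(X)\ge{}&\ln\frac{h(t)}{g_j(t)}-\ell_k+\lambda_{n-1}\Big(\ln H(X)-\ln\frac1{p_j(t)}-\kappa_k\Big)\\&-\theta_{n-1}(A-\pi_k)-\sigma_{n-1}(B-\ell_k).\end{aligned}\tag{3}$$

Now average (3) over a uniformly random $j$ and over $t=x_j$, with $x$ drawn as above. We have $\mathbb E\pi_k=A/n$ and $\mathbb E\ell_k=B/n$. Lemma 2, applied in each coordinate, gives
$$\mathbb E\Big[\ln\frac1{p_j(t)}+\kappa_k\Big]\le\mathbb E\pi_k=\frac An.$$
Together with (2), this yields
$$\ln V(X)\ge\Big(\lambda_{n-1}+\frac1n\Big)\ln H(X)-\frac{\lambda_{n-1}+(n-1)\theta_{n-1}}nA-\frac{1+(n-1)\sigma_{n-1}}nB.$$
By (1), this is the required inequality. ∎

### 3.4. The Bound without Rotations

Let $\lambda=\ln(5/4)$, $\sigma=1/5$ and $\theta=\lambda-\sigma$. They differ from $\lambda_d,\sigma_d,\theta_d$ by $O(1/d)$, and $\lambda_d\le\lambda$. Define $b_k$ by
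$$(1-\lambda)\ln b_k=\theta(\pi_k-1)+\sigma\ell_k.\tag{4}$$
Direct evaluation gives the following upper bounds.

| Class $k$ | 1 | 2 | 3 | 4, 5 | 6 to 11 | 12 |
|---|---|---|---|---|---|---|
| $b_k$ | $1.018$ | $1.039$ | $1.124$ | $1.19$ | $1.19$ | $1.275$ |
| $b_kh(t)/t$ | $2.04$ | $1.56$ | $1.5$ | $1.5$ | $1.39$ | $1.39$ |

**Lemma 5.** *The function equal to $b_kh(t)/1.77$ on class $k$, for every $k$, is dual feasible.*

**Proof:** Take lengths of sum at most $1$. We bound the sum of their values $b_kh(t)$ in three cases.

- If class 1 is absent, the sum is at most $1.56$.
- If class 1 is present and class 2 is absent, it is at most $1.018+1.5/2<1.77$.
- If both are present, the remaining lengths have sum less than $1/6$ and lie in classes $6$ to $12$. The sum is then at most $1.018+1.039/2+1.39/6<1.77$. ∎

We now prove the first half of Proposition 1. There are at most $(d+1)^{12}$ profiles, so consider first a family with a single profile.

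Order its boxes by decreasing ratio $f/h$. Let $\rho_i$ be the $i$-th ratio. Let $H_i$ be the sum of $\mu h$ over the first $i$ boxes, with $H_0=0$ and final value $H$. Lemma 4, applied to the first $i$ boxes, gives
$$F\ge\rho_iH_i^{\lambda_d}e^{-\theta_dA-\sigma_dB}.$$
Therefore
$$\sum\mu f=\sum_i(H_i-H_{i-1})\rho_i\le Fe^{\theta_dA+\sigma_dB}\int_0^Hu^{-\lambda_d}\,du=O(F)\,e^{\theta_dA+\sigma_dB}H^{1-\lambda_d}.$$

By Lemma 5 and admissibility, $H\le\prod(1.77/b_k)$, where the product runs over the $d$ sides of the profile. The logarithm of this product is $O(d)$, as are $A$ and $B$. Replacing $\lambda_d,\sigma_d,\theta_d$ by $\lambda,\sigma,\theta$ thus costs a constant factor.

By (4), a side of any class $k$ then contributes
$$e^{\theta\pi_k+\sigma\ell_k}(1.77/b_k)^{1-\lambda}=e^\theta\,1.77^{1-\lambda}<1.5949.$$
Summing over profiles gives $\sum\mu f=O\big((d+1)^{12}\,1.5949^d\big)F=O(1.595^d)F$.

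### 3.5. The Bound with Rotations

Rotations help in two ways. We no longer need to restrict to one class before a cut. Also, copies of a single box already pack well. To quantify the second point, define
$$w(x)=\max_g\prod_{j=1}^dg(x_j),$$
where the maximum is over dual feasible functions. Put $\Delta=\ln(3/2+\eta)$. The factor $3/2$ here is the familiar cost of rounding to a fixed grid (compare [2]).

**Lemma 6.** *Every admissible family in $S^d$ satisfies $\sum_x\mu(x)w(x)=O(e^{\Delta d})$.*

**Proof:** Let $g$ be dual feasible. For $t\in[0,1]$, let $\bar g(t)$ be the largest $g$-sum of lengths from $S$, repetitions allowed, of total at most $t$. Then $\bar g$ is nondecreasing and superadditive, with $\bar g\ge g$ and $\bar g(1)\le1$.

Write $a^+$ for $a$ rounded up to a multiple of $\delta^2$, and put $g^*(t)=(\bar g(t^+))^+$. Then $g^*\ge g$. The number of possible functions $g^*$ is bounded by an absolute constant.

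Suppose that $t_1\le\dots\le t_k$ lie in $S$ and have sum at most $1$. Then $k<1/\delta$. If $k\ge2$, we have $t_1^+\le1/2$, and so $\bar g(t_1^+)\le1/2$. We also have
$$\sum_{i\ge2}t_i^+\le1-\delta+k\delta^2\le1.$$
Hence $\sum_i\bar g(t_i^+)\le3/2$, which holds for $k=1$ as well. Rounding the values adds at most $k\delta^2\le\eta$.

So each $e^{-\Delta}g^*$ is dual feasible. Apply admissibility to each of these functions and add the results. ∎

**Lemma 7.** *Let $X\subseteq S^d$ be admissible, with total weight $W>0$. With rotations, some pattern holds $\Omega(1.384^{-d})\,W$ copies of boxes from $X$.*

**Proof:** By Lemma 6 and Markov's inequality, there is a subfamily $X_0$ of weight at least $W/2$ on which
$$-\ln w(x)\ge\ln W-\Delta d-O(1).\tag{5}$$

Let $b=\lceil\sqrt d\rceil$ and $m=\lfloor d/b\rfloor$. Sort the sides of each box in decreasing order, and divide the first $mb$ of them into $m$ consecutive groups of size $b$. Let $a_i(x)$ be the largest side in group $i$.

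*A random sequence of cuts.* We construct regions $R_0,\dots,R_d$ and nonempty families $X_0\supseteq\dots\supseteq X_d$. The region $R_0$ is the unit cube.

At step $n=0,\dots,d-1$, draw $i$ uniformly from $\{1,\dots,m\}$. Independently, draw $x\in X_n$ with probability proportional to its weight. Put $t_n=a_i(x)$.

- If $i$ has already been drawn at least $b$ times, the step is *idle* and nothing changes.
- Otherwise, cut the first uncut coordinate of $R_n$ to thickness $t_n$ to obtain $R_{n+1}$. Put $X_{n+1}=\{x'\in X_n:a_i(x')\le t_n\}$.

Every box of $X_n$ fits in $R_n$ after a rotation, because each cut coordinate can be assigned a different side from the group drawn for it. Let $W_n$ be the weight of $X_n$. Lemma 2 with a single class gives
$$\mathbb E\ln W_n\ge\ln(W/2)-n.\tag{6}$$

*The gain from one cut.* Let $N(R)$ be the largest number of copies of boxes from $X$ in a pattern inside $R$. Thus $N(R_n)\ge1$. Let $R_n[t]$ be $R_n$ with its first uncut coordinate cut to thickness $t$. The function
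$$g_n(t)=N(R_n[t])/N(R_n)$$
is nondecreasing and dual feasible. So is $\tilde g_n(t)=(1-\eta)g_n(t)+\eta t$. Put $\varphi_n=-\ln\tilde g_n$. This function is nonincreasing and takes values in $[0,\gamma]$, where $\gamma=\ln(1/(\eta\delta))$.

For $i<m$, every side in group $i$ is at least $a_{i+1}(x)$. Fewer than $2b$ sides lie outside the first $m-1$ groups. Hence
$$\sum_j\varphi_n(x_j)\le b\sum_i\varphi_n(a_i(x))+2b\gamma.$$
Since $mb\le d$, it follows that, conditionally on the earlier steps,
$$\mathbb E\varphi_n(t_n)\ge\frac1d\,\mathbb E_{x\in X_n}\sum_j\varphi_n(x_j)-\frac{2\gamma}m.$$

We bound the expectation on the right in two ways. By admissibility and Jensen's inequality, it is at least $\ln W_n$. By (5), it is at least $\ln W-\Delta d-O(1)$. Taking full expectations and using (6), we get
$$\mathbb E\varphi_n(t_n)\ge\frac{\ln W-\min(n,\Delta d)-O(1)}d-\frac{2\gamma}m.\tag{7}$$

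*Adding the gains.* In a step that is not idle,
$$\ln N(R_n)-\ln N(R_{n+1})=-\ln g_n(t_n)\ge\varphi_n(t_n)+\ln(1-\eta).$$
The number of draws of a given $i$ has mean $d/m$ and variance at most $d/m$. The expected number of idle steps is therefore at most $d-mb+\sqrt{md}=O(d^{3/4})$. Each idle step has $\varphi_n(t_n)\le\gamma$.

Summing (7) over all steps and using $N(R_d)\ge1$, we obtain
$$\ln N(R_0)\ge\ln W-\Big(\Delta-\frac{\Delta^2}2-\ln(1-\eta)\Big)d-O(d^{3/4}).$$
The coefficient of $d$ is less than $0.3247$, while $\ln1.384>0.3249$. ∎

To prove the second half of Proposition 1, order the boxes by decreasing value $f_i$. Let $U_i$ be the total weight of the first $i$ boxes. Lemma 7 gives $f_i\le FD/U_i$, for some $D=O(1.384^d)$ with $D\ge1$. Trivially $f_i\le F$.

Admissibility, applied to the identity, bounds the total weight by $\delta^{-d}$. Hence
$$\sum\mu f\le F\int_0^{\delta^{-d}}\min(1,D/u)\,du\le FD\,\big(1+d\ln(1/\delta)\big)=O(1.385^d)F.$$
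This completes the proofs of Proposition 1 and Theorem 1. ∎

## 4. Algorithm for a Fixed Dimension

**Theorem 2.** *For every fixed $d$, there is a deterministic polynomial time algorithm that finds a guillotine packing in $O(1.6^d)\cdot OPT+O_d(1)$ bins. If rotations are allowed, both in the packing and in $OPT$, the bound is $O(1.39^d)\cdot OPT+O_d(1)$.*

### 4.1. Fractional Packing

A *fractional packing* assigns nonnegative weights to patterns so that each item is held at least once in the weighted total. Its *cost* is the sum of the weights. Let $Y$ be the minimum cost.

By linear programming duality, there are values $y(x)\ge0$ of sum $Y$ under which every pattern has value at most $1$. Applying Theorem 1 to each bin of an optimal packing gives
$$Y\le\Gamma\cdot OPT.\tag{8}$$

### 4.2. Rounding to O(1) Thicknesses

The next lemma is a weighted form of the rounding in [3, Section 4.4].

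**Lemma 8.** *There is a set $S'\subseteq S$ of size $O_d(1)$ and a fractional packing of cost at most $2Y$ whose slabs all have thicknesses in $S'$.*

**Proof:** Start from an optimal fractional packing, and give each node the weight of its pattern. Let $K=d\,2^d\delta^{-d}$. We process the depths $1,\dots,d$ in order. When we reach a depth, the nodes above it already use only $O_d(1)$ thicknesses.

The *kind* of a node at this depth consists of the shape of its parent, the set of coordinates cut above the parent, and the coordinate selected by the parent. There are $O_d(1)$ kinds.

Sort the nodes of one kind by decreasing thickness, and divide them into $K$ groups of equal weight. If a node straddles two groups, first split its pattern into identical copies of smaller weight. Let $\tau_k$ be the smallest thickness in group $k$.

Remove the subtrees from all these nodes, and delete the nodes of group $K$. For $k<K$, shrink each node of group $k$ to thickness $\tau_k$. Fill it with one of the subtrees removed from group $k+1$, chosen independently with probability proportional to weight. That subtree has thickness at most $\tau_k$ and never cuts this coordinate again, so it can be stretched to fit. Finally, divide the weight of each pattern among the outcomes according to their probabilities.

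The cost is unchanged. Since the groups have equal weight, only the contents of the first groups are lost. A pattern has at most $\delta^{-d}$ nodes at any depth, so the lost items have weighted volume at most $\delta^{-d}Y/K$. Over all depths, the lost volume is at most $2^{-d}Y$.

Cover each lost item by the pattern whose root is a leaf labelled with that item. Such a pattern is filled to volume at least $2^{-d}$, because $t\lfloor1/t\rfloor\ge1/2$. The extra cost is at most $Y$. ∎

### 4.3. The Algorithm

Try every set $S'\subseteq S$ within the size bound of Lemma 8. There are polynomially many. For each one there are $O_d(1)$ leaf shapes $s$ and $O_d(1)$ unlabelled patterns $P$. Let $a_{Ps}$ be the number of leaves of shape $s$ in $P$.

Find an optimal vertex of the following linear program. Its variables are nonnegative, and $\xi_{xs}$ is present only when $c(x,s)>0$.
$$\min\sum_Pz_P\quad\text{subject to}\quad\sum_s\xi_{xs}=1\ \text{ for all }x,\qquad\sum_x\frac{\xi_{xs}}{c(x,s)}\le\sum_Pa_{Ps}z_P\ \text{ for all }s.$$
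For the set $S'$ of Lemma 8, the optimum is at most $2Y$.

The number of positive variables at a vertex is at most the number of items plus the number of shapes. So only $O_d(1)$ items are split between shapes, and we give each of them its own bin.

By Lemma 3, the other items assigned to $s$ can be packed into $3\sum_Pa_{Ps}z_P+O_d(1)$ copies of $s$. Open $\lceil3z_P\rceil$ bins cut according to each $P$, and place these copies in their leaves. Give each of the $O_d(1)$ remaining copies its own bin.

The packing is guillotine. The best one over all choices of $S'$ uses at most $6Y+O_d(1)$ bins, and (8) proves Theorem 2. ∎

## 5. Lower Bounds

**Theorem 3.** *The asymptotic price of guillotine cuts is at least $(4/3)^{\lfloor d/2\rfloor}$ without rotations. With rotations, it is at least $1.005^d$ for all sufficiently large $d$.*

In each case we construct $M$ boxes that fit in one bin, and show that a guillotine bin holds at most $G$ copies of them in total. Repeating the whole list many times shows that the price is at least $M/G$.

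### 5.1. Without Rotations

Two rectangles of size $\frac35\times\frac25$ and two of size $\frac25\times\frac35$ fit in the unit square as a pinwheel. Let $N(a,b)$ be the largest number of rectangles of these two shapes in a guillotine packing of an $a\times b$ region.

We have $N(1,1)\le3$. Indeed, by symmetry the first cut is vertical, and both parts have width between $2/5$ and $3/5$. The narrower part holds at most one rectangle, and the other holds at most two.

Let $r=\lfloor d/2\rfloor$ and take the product of $r$ pinwheels, adding a side of length $1$ if $d$ is odd. This gives $M=4^r$. Consider the function $\prod_{i=1}^rN(s_{2i-1},s_{2i})$ of a region $s$, multiplied by $\lfloor s_d\rfloor$ if $d$ is odd. It is superadditive in each coordinate, and it is at least $1$ on any region that contains a box. Induction over the cuts gives $G\le3^r$.

### 5.2. With Rotations

Write $d=2r+e$, with $r$ divisible by $4$ and $0\le e\le7$. Take all words of length $r$ over $\{0,1,2,3\}$ in which each letter occurs $r/4$ times. Their number satisfies $M\ge4^r/(r+1)^4$. Fixing the composition of the words is a device from the theory of Sperner capacity [12].

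Call two words equivalent if they become equal when the letters $1$ and $3$ are identified. The number of equivalence classes is
$$L=\frac{r!}{((r/4)!)^2\,(r/2)!}\le2^{1.5r}.$$
Number the classes $1,\dots,L$ arbitrarily, and call the number of a word's class its *level*.

Each word defines a box. At level $t$, a *long* side has length $\frac12+\frac t{8L}$ and a *short* side has length $\frac12-\frac{t-1}{8L}$. All these lengths lie in $(1/3,2/3)$. Two short sides always have sum at most $1$. A long side and a short side have sum at most $1$ exactly when the short side has the higher level.

The $i$-th letter determines the sides in coordinates $2i-1$ and $2i$. It also determines whether the box is pushed against the wall at $0$ or the wall at $1$ in each of them.

| Letter | Coordinate $2i-1$ | Coordinate $2i$ |
|---|---|---|
| 0 | long, wall 0 | long, wall 0 |
| 1 | long, wall 0 | short, wall 1 |
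| 2 | short, wall 1 | long, wall 1 |
| 3 | short, wall 1 | short, wall 0 |

The last $e$ sides are long and lie at wall $0$. Every box has exactly $r$ short sides.

*The boxes do not overlap.* Two different words of the same level have the letters $1$ and $3$ at some position $i$. In coordinate $2i$, both boxes are short and lie at opposite walls.

Now let the word $u$ have a lower level than the word $v$. Since they have the same composition, $v$ has the larger letter at some position. By the table, in one of the two coordinates of that position, $v$ is short and lies at the wall opposite to $u$. The two sides there have sum at most $1$.

*A guillotine bin holds few boxes.* Consider any guillotine packing of rotated copies, represented by a binary tree with one box at each leaf. Both parts of a cut have thickness greater than $1/3$, and hence less than $2/3$. So no coordinate is cut twice on a path from the root.

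At each cut, call a part of thickness at most $1/2$ *narrow* and the other part *wide*. A box in the narrow part is short in the coordinate of the cut. We count boxes in two groups, writing $\mathsf H$ for binary entropy.

First consider the boxes whose paths make at most $0.896r$ narrow turns. Their paths form a prefix-free set of strings, so padding them with wide turns gives distinct strings of length $d$. Their number is at most
$$2^7\sum_{i\le0.896r}\binom{2r}i\le2^7\cdot2^{2r\mathsf H(0.448)}\le2^7\cdot2^{1.9844r}.$$

Next consider the remaining boxes of a fixed level $t$. Call a cut *branching* if both of its parts contain boxes of level $t$. A long side and a short side of the same level have sum greater than $1$. So all boxes of level $t$ below a branching cut are short in its coordinate.

Encode each remaining box of level $t$ by its turns at branching cuts only. These strings are prefix-free and have length at most $r$. The box uses more than $0.896r$ of its $r$ short sides on narrow turns, so its string has fewer than $0.104r$ wide turns. Padding with narrow turns to length $r$ shows that there are at most
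$$2^{r\mathsf H(0.104)}\le2^{0.4816r}$$
such boxes at each level.

Adding up over the $L$ levels gives
$$G\le2^7\cdot2^{1.9844r}+2^{1.9816r}\le2^8\cdot2^{1.9844r}.$$
Therefore $M/G\ge2^{0.0078d}/d^{O(1)}$, and $2^{0.0078}>1.005$. ∎

## 6. Conclusions

In high dimension, guillotine packings are exponentially better than the harmonic bound suggests, and this yields better algorithms for the unrestricted problem. Their price nevertheless remains exponential, with or without rotations. A subexponential approximation ratio, if one exists, must therefore come from packings that are not guillotine.

The correct bases remain open. They lie between $\sqrt{4/3}$ and $1.6$ without rotations, and between $1.005$ and $1.39$ with rotations. Our argument accumulates its gain over many coordinates, so it does not decide whether the planar price is $4/3$.

## References

[1] N. Bansal, J. R. Correa, C. Kenyon and M. Sviridenko. 2006. Bin packing in multiple dimensions: inapproximability results and approximation schemes. *Mathematics of Operations Research* 31:31–49.

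[2] N. Bansal and A. Khan. 2014. Improved approximation algorithm for two-dimensional bin packing. In *Proceedings of SODA*, 13–25.

[3] N. Bansal, A. Lodi and M. Sviridenko. 2005. A tale of two dimensional bin packing. In *Proceedings of FOCS*.

[4] B. Barak, P. Raghavendra and D. Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. In *Proceedings of FOCS*.

[5] A. Caprara. 2008. Packing $d$-dimensional bins in $d$ stages. *Mathematics of Operations Research* 33:203–215.

[6] H. I. Christensen, A. Khan, S. Pokutta and P. Tetali. 2017. Approximation and online algorithms for multidimensional bin packing: a survey. *Computer Science Review* 24:63–79.

[7] D. Coppersmith and P. Raghavan. 1989. Multidimensional on-line bin packing: algorithms and worst-case analysis. *Operations Research Letters* 8:17–20.

[8] J. Csirik and A. van Vliet. 1993. An on-line algorithm for multidimensional bin packing. *Operations Research Letters* 13:149–158.

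[9] S. P. Fekete and J. Schepers. 2004. A general framework for bounds for higher-dimensional orthogonal packing problems. *Mathematical Methods of Operations Research* 60:311–329.

[10] W. Fernandez de la Vega and G. S. Lueker. 1981. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1:349–355.

[11] R. Gajjala, R. Raman and S. Ray. 2026. Guillotine cuts for rectangle packings and independent sets. arXiv:2612.06102.

[12] L. Gargano, J. Körner and U. Vaccaro. 1993. Sperner capacities. *Graphs and Combinatorics* 9:31–46.

[13] D. Kar, A. Khan and M. Rau. 2025. Improved approximation algorithms for three-dimensional bin packing. arXiv:2503.08863.

[14] A. Khan and E. Sharma. 2021. Tight approximation algorithms for geometric bin packing with skewed items. arXiv:2105.02827.

[15] A. Ray and S. Sandeep. 2023. Improved hardness of approximation for geometric bin packing. arXiv:2301.09272.

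[16] E. Sharma. 2020. Harmonic algorithms for packing $d$-dimensional cuboids into bins. arXiv:2011.10963.
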